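# Regret-based dynamics in supermodular games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regret-based dynamics lead to Nash equilibrium in two-person zero-sum games and two-person potential games. Hart and Mas-Colell (2003) left open the case of supermodular games, where smooth fictitious play is known to converge. We show that a scale-free regret-based rule converges from almost every initial condition, in every two-person strictly supermodular game, if and only if its choice probabilities satisfy gross substitutes. Every other such rule has an attracting cycle that stays away from equilibrium in some such game. Regret-matching is of the second kind. For regret-matching we also prove the discrete-time statement: with sampled actions and zero initial regrets, play follows the cycle forever with positive probability.

*JEL classification:* C72; C73; D83

## 1. Introduction

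Three classes of games account for much of what is known about learning to play Nash equilibrium: zero-sum games, potential games, and supermodular games. Hart and Mas-Colell (2003) proved that, with two players, all regret-based dynamics converge in the first two classes. In their Section 4.3 they left the third open. This paper answers that question.

The existing results suggest convergence. In a supermodular game, adaptive play is eventually bounded by the extreme equilibria (Milgrom and Roberts, 1990). Fictitious play converges under diminishing returns and suitable conditions on ties (Krishna, 1992; Berger, 2008). Smooth fictitious play approaches the perturbed equilibria of every strictly supermodular game, from almost every initial condition in continuous time (Hofbauer and Sandholm, 2002) and almost surely in discrete time (Benaïm and Faure, 2012). Finally, regret-based dynamics are vanishing perturbations of fictitious play (Viossat and Zapechelnyuk, 2013). Recent work on regret-matching outside zero-sum games has concentrated on potential games (Anagnostides et al., 2025; Lin et al., 2026).

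The answer is nevertheless negative. Order-preserving systems may have exceptional non-convergent orbits (Smale, 1976), but these do not attract (Hirsch, 1985). The cycle that we construct for regret-matching attracts an open set of initial conditions and survives the players' own randomization.

We also identify exactly which rules fail. Along a solution, the size of a player's cumulative regret is constant, and so her play is a fixed function of her actions' cumulative payoffs. Convergence holds throughout the class precisely when, under this function, improving the record of one action never makes another action more likely. A single violation can be amplified into a feedback that stabilizes a cycle.

Section 2 sets up the model, and Section 3 introduces gross substitutes and states the results. Section 4 proves convergence, Section 5 constructs the attracting cycle, and Section 6 contains remarks. The discrete-time theorem is proved in Appendix A, and a lemma on linear recursions in Appendix B.

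## 2. Model

### 2.1. Preliminaries

There are two players, $i=1,2$, with ordered action sets $S^i=\{1,\dots,m^i\}$; put $S=S^1\times S^2$. Player $i$ gets $u^i(k,l)$ when she plays $k$ and her opponent $-i$ plays $l$. The game is *strictly supermodular* if $u^i(k',l)-u^i(k,l)$ is strictly increasing in $l$ whenever $k'>k$.

For $z\in\Delta(S)$, with marginals $z^1,z^2$ and expected payoffs $u^i(z)$, the *regrets* of $i$ are
$$D^i_k(z):=u^i(k,z^{-i})-u^i(z),\qquad k\in S^i .$$
Let $Z_+$ be the set of $z$ at which each player has some positive regret. A pair of mixed actions is a *$\gamma$-equilibrium* if neither player can gain more than $\gamma$ by deviating.

### 2.2. Dynamics

A scale-free regret-based rule, or *rule* for short, is a function $P\ge 0$, defined on $\mathbb R^m$ for every $m\geq1$, such that:

**(R1)** $P$ is symmetric in its arguments, $P(x)=P([x]_+)=P(x,0)$, and $P(1)=1$;

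**(R2)** $P$ is continuous and positively homogeneous of degree one;

**(R3)** outside $\mathbb R^m_-$, $P$ has a locally Lipschitz gradient $\nabla P\ge0$.

These conditions give $P(x)\ge\max_kx_k$. Outside $\mathbb R^m_-$ they also give $\nabla P(x)\cdot x=P(x)>0$, and $\nabla_kP(x)=0$ when $x_k\le0$. Thus $P^2$ is a potential function in the sense of Hart and Mas-Colell (2003). The standard examples are the $l^p$-rules $P(x)=\|[x]_+\|_p$, $2\le p<\infty$ (Hart and Mas-Colell, 2001). The case $p=2$ is *regret-matching* (Hart and Mas-Colell, 2000).

Let $\widehat\nabla P$ be the gradient normalized to sum to one. The dynamics are
$$\dot z=\frac1t\,(q^1\times q^2-z),\qquad q^i=\widehat\nabla P(D^i(z)),\qquad z(1)\in Z_+ . \tag{2.1}$$

## 3. Gross substitutes

### 3.1. The choice map

Define the *cumulative payoffs* $U^i_k(t):=t\,u^i(k,z^{-i}(t))$, the *cumulative regrets* $R^i:=tD^i(z)$, and the *regret level* $c^i:=P(R^i)$.

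For $U\in\mathbb R^m$ there is a unique number $W(U)$ with $P(U-W(U)\mathbf 1)=1$. The *choice map* of the rule is
$$B(U):=\widehat\nabla P\bigl(U-W(U)\mathbf 1\bigr).$$

**Lemma 3.1.** *The map $B$ is Lipschitz, commutes with permutations, and is unchanged when a constant is added to all coordinates. If $U_k\le\max_lU_l-1$, then $B_k(U)=0$, and deleting $k$ does not change the other probabilities. Along a solution of (2.1) the levels $c^i$ are constant, and*
$$q^i=B(U^i/c^i),\qquad \dot U^i_k=u^i(k,q^{-i}). \tag{3.1}$$

**Proof.** The function $W$ is monotone and commutes with adding constants, so it is Lipschitz. Also $B(U)$ depends only on $[U-W\mathbf 1]_+$, which lies in the compact set $\{x\ge0:P(x)=1\}$. This gives the first sentence. The second follows from (R1) and $\max_l(U_l-W)\le1$.

Next, $\dot R^i_k=u^i(k,q^{-i})-u^i(q^i,q^{-i})$ is orthogonal to $q^i$, hence to $\nabla P(R^i)$. So $c^i$ is constant; this is the homogeneous case of equation (3.4) of Hart and Mas-Colell (2003). Since $U^i-R^i$ is a constant vector, homogeneity yields (3.1). □

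In particular, solutions are unique and remain in $Z_+$.

### 3.2. The condition

A rule has *gross substitutes* if, in every dimension, $B_k(U)$ is non-increasing in $U_l$ for all $k\ne l$. Choice probabilities generated by additive random payoff shocks have this property, and it underlies the monotonicity argument of Hofbauer and Sandholm (2002).

For an $l^p$-rule, put $x=U-W\mathbf 1$ and $q=B(U)$. Since $\nabla W=q$, we have, for $k\neq l$ with $x_k,x_l>0$,
$$\frac{\partial B_k}{\partial U_l}=(p-1)\,q_kq_l\Bigl(\sum_{r:\,x_r>0}\frac{q_r}{x_r}-\frac1{x_k}-\frac1{x_l}\Bigr). \tag{3.2}$$
This is positive if $x_k=x_l$ and sufficiently many other coordinates equal $x_k/3$. Thus **no $l^p$-rule has gross substitutes**.

For regret-matching, (3.2) has the sign of $n-1/q_k-1/q_l$, where $n$ is the number of positive regrets. So the condition holds with at most four actions. It fails with five, for instance at $x$ proportional to $(9,9,1,1,1)$.

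Some rules do satisfy it. Take
$$P(x)=\Bigl[\max_{q\in\Delta(m)}\frac{2\,q\cdot x}{1+\|q\|_2^2}\Bigr]_+ .$$
When $P(x)=1$, the maximizer is the Euclidean projection $q=[x-\tau\mathbf 1]_+$ of $x$ on the simplex, and $\tau=(1-\|q\|_2^2)/2\ge0$. Conditions (R1)–(R3) follow, with $\nabla P=2q/(1+\|q\|_2^2)$. The choice map is the projection, which has gross substitutes.

### 3.3. Results

**Theorem 3.2.** *Let $P$ be a rule.*

(i) *If $P$ has gross substitutes, then in every two-person strictly supermodular game, and for Lebesgue-almost every $z(1)\in Z_+$, the pair $(z^1(t),z^2(t))$ converges to the set of Nash equilibria.*

(ii) *Otherwise there are a two-person strictly supermodular game, a number $\gamma>0$, and a non-empty open subset of $Z_+$ such that, for every $z(1)$ in this subset and all large $t$, the pair $(z^1(t),z^2(t))$ is not a $\gamma$-equilibrium.*

Part (i) uses gross substitutes only in dimensions $m^1$ and $m^2$. It therefore applies to regret-matching when each player has at most four actions.

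In discrete time, let $z_t$ be the empirical distribution of the first $t$ realized action pairs. Under regret-matching the players draw their next actions independently, with probabilities proportional to $[D^i(z_t)]_+$. The first actions are drawn uniformly. What a player does later when she has no positive regret will not matter.

**Theorem 3.3.** *There are a two-person strictly supermodular game and $\gamma>0$ such that, under discrete-time regret-matching, the following event has positive probability: for all large $t$, the pair $(z^1_t,z^2_t)$ is not a $\gamma$-equilibrium.*

## 4. Convergence

Assume gross substitutes. As in Hirsch (1985), we show that an increasing line of initial conditions contains few exceptional points. Here the orbits are unbounded and the choice map has flat parts, so we argue directly, comparing solutions with rescaled copies of one another.

### 4.1. Comparison

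Fix the levels, and put $c=\max_ic^i$ and $m=\max_im^i$. Let $v^i_k:=U^i_{k+1}-U^i_k$. By (3.1), $v=(v^1,v^2)$ solves the autonomous system
$$\dot v^i=F^i(q^{-i}),\qquad F^i_k(q):=u^i(k+1,q)-u^i(k,q). \tag{4.1}$$
Write $\preceq$ for first-order stochastic dominance and $\langle q\rangle$ for the mean action. Vector inequalities are coordinatewise. By strict supermodularity there is $a>0$ such that
$$q\preceq\tilde q\quad\Longrightarrow\quad F^i(\tilde q)-F^i(q)\ge a(\langle\tilde q\rangle-\langle q\rangle). \tag{4.2}$$

An action is *$e$-optimal* at $v^i$ if its cumulative payoff is within $e$ of the highest. An *$e$-path* is a pair $(v,q)$ satisfying (4.1) in which only $e$-optimal actions are used. Solutions are $c$-paths. The rescaled pair $(\mu v(t/\mu),q(t/\mu))$ is then a $\mu c$-path.

**Lemma 4.1.**

(a) *If $k$ is $e$-optimal at $v^i$, $\tilde k$ is $\tilde e$-optimal at $\tilde v^i$, and $\tilde v^i-v^i>e+\tilde e$, then $k\le\tilde k$.*

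(b) *If an $e$-path and an $\tilde e$-path satisfy $\tilde v-v>e+\tilde e$ at some time, then from that time on $\tilde v-v$ is non-decreasing and $\max\operatorname{supp}q^i\le\min\operatorname{supp}\tilde q^i$.*

(c) *If two solutions with the same levels satisfy $\tilde v>v$ at some time, then from that time on $\tilde v-v$ is non-decreasing and $q^i\preceq\tilde q^i$.*

**Proof.** For (a), if $k>\tilde k$, the advantage of $k$ over $\tilde k$ is at least $-e$ at $v^i$. It therefore exceeds $\tilde e$ at $\tilde v^i$, a contradiction. For (b), as long as the inequality holds, (a) and (4.2) make the derivative of $\tilde v-v$ non-negative. Hence the inequality persists.

Part (c) follows in the same way once we know that $\sum_{l>r}q^i_l$ is non-decreasing in $v^i_k$. If $r\ge k$, view an increase in $v^i_k$ as lowering $U_1,\dots,U_k$. This weakly raises every $q_l$ with $l>r$. If $r<k$, view it as raising $U_{k+1},U_{k+2},\dots$. This weakly lowers every $q_l$ with $l\le r$. □

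### 4.2. Separation

Consider two solutions with the same levels and $v(1)<\tilde v(1)$. Put
$$\overline k^{\,i}(t):=\max\operatorname{supp}q^i(t),\qquad \underline k^i(t):=\min\operatorname{supp}\tilde q^i(t).$$
An action $s$ *separates* player $i$ on a time interval if $\overline k^{\,i}\le s\le\underline k^i$ throughout the interval.

**Proposition 4.2.** *Either $q(t)$ converges, or each player is separated by some action on a half-line $[t_0,\infty)$.*

**Proof.** Let $I^i:=\int_1^\infty(\langle\tilde q^i\rangle-\langle q^i\rangle)\,dt$.

*Step 1. If $I^1$ or $I^2$ is finite, then $q(t)$ converges.*

Suppose $I^1<\infty$. Let $Q$ and $\tilde Q$ be the probabilities of a fixed upper interval of actions under $q^1$ and $\tilde q^1$. For small $r>0$ we have $v(1+r)<\tilde v(1)$, so Lemma 4.1(c) gives
$$Q(t+r)-Q(t)\le\tilde Q(t)-Q(t).$$
The right side is non-negative and integrable. Hence the bounded function $\int_t^{t+r}Q$ converges. Since $Q$ is Lipschitz and $r$ is arbitrarily small, $Q$ converges, and so does $q^1$. If $I^2<\infty$ as well, we are done.

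If $I^2=\infty$, then $\tilde v^1-v^1\to\infty$ by (4.2), and eventually $\overline k^{\,1}\le\underline k^1$. The differences $\tilde Q-Q$ are integrable and Lipschitz, so $\tilde q^1$ has the same limit as $q^1$. For an action $k$ in the support of that limit, it follows that eventually $\overline k^{\,1}=k=\underline k^1$. Then $I^1<\infty$ gives $\int(1-q^1_k)\,dt<\infty$. Therefore $v^2(t)-tF^2(k)$ converges, and $q^2$ converges by Lemma 3.1.

From now on $I^1=I^2=\infty$. Thus $\tilde v-v\to\infty$, and $\overline k^{\,i}(t)\le\underline k^i(t)$ for large $t$.

*Step 2. For every $\Theta>1$ there are arbitrarily large $t$ such that some player is separated on $[t,\Theta t]$.*

Suppose not. Then each late interval $[t,\Theta t]$ contains, for each player, times $r\ne r'$ with $\overline k(r)>\underline k(r')$. Call such a pair a *rise* if $r'<r$ and a *fall* if $r<r'$.

Put $\Lambda=\Theta^m$. Every late interval $[t,\Lambda t]$ contains both a rise and a fall of each player. Indeed, with no rise, its $m$ successive subintervals would contain falls satisfying
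$$\overline k(r_1)>\underline k(r_1')\ge\overline k(r_2)>\underline k(r_2')\ge\cdots .$$
This would give $m$ strict decreases among at most $m$ actions. The other case is symmetric.

Call $\lambda\in[1,\Lambda]$ *attained* if, at some time $t\ge\Lambda$,
$$\tilde v(t)-\mu v(t/\mu)>(1+\Lambda)c\qquad\text{for all }\mu\in[1,\lambda]. \tag{4.3}$$
By continuity some $\lambda_0>1$ is attained. By Lemma 4.1(b), (4.3) persists, and
$$\overline k(t)\le\underline k(\mu t)\qquad\text{for all large $t$ and all }\mu\in[1,\lambda]. \tag{4.4}$$

Let $\lambda\ge\lambda_0$ be attained, and take a rise $r'<r$ of one player in a late interval $[t,\Lambda t]$. Put $s=\underline k(r')$ and $r_*=\inf\{x\ge r':\overline k(x)>s\}$. By (4.4), $\overline k\le s$ on $(r_*/\lambda,r_*)$, and $\underline k\ge s+1$ on $(r_*,\lambda r_*)$. Thus $\underline k(x)-\overline k(x/\lambda)\ge1$ on an interval of length at least $(\lambda_0-1)t$. Apply this to both players and use (4.2). At $t_1=\Lambda^2t$ we get
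$$\tilde v(t_1)-\lambda v(t_1/\lambda)\ge a(\lambda_0-1)t .$$
The map $\mu\mapsto\mu v(t_1/\mu)$ has Lipschitz constant $O(t)$ on $[1,\Lambda]$. Hence $\min\{\lambda+\varepsilon,\Lambda\}$ is attained, for some $\varepsilon>0$ independent of $\lambda$.

So $\Lambda$ is attained. But then (4.4) excludes falls in late intervals $[t,\Lambda t]$, a contradiction.

*Step 3. Separation on a long interval implies permanent separation.*

Suppose $s_0$ separates player $-i$ on $[t_0,t_1]$, where $t_0$ is so large that $\tilde v-v>2c$. Consider the line
$$\hat v^i(t)=\tfrac12\bigl(v^i(t_0)+\tilde v^i(t_0)\bigr)+(t-t_0)F^i(s_0).$$
By (4.2), $v^i+c<\hat v^i<\tilde v^i-c$ on $[t_0,t_1]$. Since $\hat v^i(t_0)=O(t_0)$, there is a constant $C>1$, independent of $t_0$, such that a single best reply $s_1$ to $s_0$ is optimal at $\hat v^i(t)$ for all $t\ge Ct_0$. By Lemma 4.1(a), $s_1$ separates player $i$ on $[Ct_0,t_1]$.

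Iterating gives actions $s_0,s_1,s_2,\dots$, each a best reply to its predecessor. By strict supermodularity, $s_{n+2}>s_n$ implies $s_{n+3}\ge s_{n+1}$, and likewise with the inequalities reversed. Hence $s_{n+2}=s_n$ for some $n\le2m-2$. Step 2 allows $t_1=C^{2m+1}t_0$, which leaves room for all these iterations.

From $t_1$ on, the last two lines, together with constant play of $s_{n+1}$ and $s_{n+2}$, form a $0$-path. At $t_1$ it lies strictly between $v+c$ and $\tilde v-c$. Lemma 4.1(b) now gives permanent separation. □

**Proof of Theorem 3.2(i).** If $q(t)$ converges, then $z(t)$ converges to a product measure. This is a Nash equilibrium, since $D^i(z(t))\le c^i/t$.

For fixed levels, a strictly ordered family of initial values $v(1)$ contains only finitely many with non-convergent play. To see this, list finitely many such values in increasing order. By Proposition 4.2, consecutive ones are separated by action pairs. These pairs increase weakly. No two consecutive pairs coincide, since the play between them would then be eventually constant. So the list has at most $m^1+m^2$ members.

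It remains to pass to $z(1)$. Regard $u^1,u^2$ as linear functionals on the signed measures on $S$ with zero marginals. Both are positive on the measure with weights $+1$ at $(1,1),(2,2)$ and $-1$ at $(1,2),(2,1)$.

Suppose first that the two functionals are dependent. Then $u^2$ is a positive multiple of $u^1$ plus an additively separable function, and (2.1) coincides with the dynamics of a game with identical payoffs. In such a game the marginals converge to the set of Nash equilibria from every point of $Z_+$ (Hart and Mas-Colell, 2003, Theorem 4.4).

Suppose next that they are independent. Then $z\mapsto(z^1,z^2,u^1(z),u^2(z))$ has full rank. The level $c^i$ has a negative derivative with respect to $u^i(z)$, so $z\mapsto(z^1,z^2,c^1,c^2)$ is a $C^1$ submersion on the interior of $Z_+$. It therefore pulls null sets back to null sets. Shifting mass from the lowest to the highest action in both marginals strictly increases $v(1)$. For fixed levels, each line in this direction thus has finitely many exceptional points. Fubini's theorem completes the proof. □

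## 5. Attracting cycles

Assume now that gross substitutes fails. We construct a cycle with geometrically growing phases, as in Shapley (1964). The players take turns. While one waits, the other runs through a list of alternately very high and very low actions, whose net effect prepares the waiting player's next move.

We then insert small groups of actions that detect deviations from the cycle and correct them. Stabilizing an unstable orbit by feedback is a familiar idea in control (e.g., Ott et al., 1990). The difficulty here is to obtain the feedback from supermodular payoffs.

### 5.1. The skeleton

Let $E=\mathbb R^6$, with basis $a_1,a_2,a_3,b_1,b_2,b_3$. Subscripts are read modulo 3. Each action $k$ will have a *row* $\alpha_k\in E^*$ and a *column* $\beta_k\in E$, and both players will have the payoff function
$$u(k,l)=\alpha_k(\beta_l).$$
Then $U^i_k=\alpha_k(y^i)$, where the *state* $y^i:=t\sum_lz^{-i}_l\beta_l$ moves with velocity $\sum_lq^{-i}_l\beta_l$. Put
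$$\ell_j(s):=a_j+sb_j,\qquad \Pi_j:=\operatorname{span}(a_j,b_j),\qquad \mathcal R:=\{\lambda\in E^*:\lambda(b_1)<\lambda(b_2)<\lambda(b_3)\}.$$

There are three *rest actions* $1,2,3$, with columns $b_1,b_2,b_3$. Their rows are given by
$$\bigl(\alpha_k(b_l)\bigr)_{k,l}=\begin{pmatrix}5&1&2\\2&-1&1\\1&2&5\end{pmatrix},\qquad \alpha_{j-1}(a_j)=-\tfrac{15}{32},\quad\alpha_{j+1}(a_j)=-\tfrac{63}{32},\quad\alpha_j(a_j)=-1000 .$$
The other rows will lie near six *arcs* $\alpha_j^\pm(\sigma)$, $\sigma\in[\frac54,\frac74]$. For $j,l\in\{1,2,3\}$, let
$$\alpha^\pm_j(\sigma)(b_l)=\sigma+(\sigma\pm10j)(l-j),\qquad \alpha^\pm_j(\sigma)(a_l)=\begin{cases}-\sigma^2/2,&l=j,\\-1000,&l\ne j.\end{cases}$$
The rest rows and the points of the arcs are the *skeleton rows*. Order them as
$$\alpha_3^-,\ \alpha_2^-,\ \alpha_1^-,\ \alpha_1,\ \alpha_2,\ \alpha_3,\ \alpha_1^+,\ \alpha_2^+,\ \alpha_3^+, \tag{5.1}$$
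and by $\sigma$ within an arc.

The increments of a row along $b_1,b_2,b_3$ are $(-4,1),(-3,2),(1,3)$ for the rest rows. On an arc both increments equal $\sigma\pm10j$. Hence the differences "higher row minus lower row," normalized to length one, lie in a compact subset of $\mathcal R$.

At $\ell_j(s)$, the rows $\alpha_{j-1}$, $\alpha_j^\pm(\sigma)$ and $\alpha_{j+1}$ take the values
$$s-\tfrac{15}{32},\qquad \sigma s-\tfrac12\sigma^2,\qquad 2s-\tfrac{63}{32}. \tag{5.2}$$
All other skeleton rows are far lower for $0\le s\le3$. The middle lines in (5.2) are tangent to the parabola $s^2/2$. The outer ones meet it at $\frac54$ and $\frac74$, respectively. So rest action $j-1$ is the unique best row for $0\le s<\frac54$, and rest action $j+1$ is the unique best row for $\frac74<s\le3$.

Let $p_j:[1,2]\to E$ be the polygonal path with values
$$\tfrac12\ell_{j-1}(2),\quad\tfrac12\ell_{j-1}(\tfrac52),\quad2\ell_{j+1}(\tfrac78),\quad2\ell_{j+1}(1)\qquad\text{at}\quad s=1,\ \tfrac54,\ \tfrac74,\ 2 .$$
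Its three velocities are $b_{j-1}$, a vector that we call $d_j$, and $b_{j+1}$. Rest action $j$ is uniquely best at all four vertices. By convexity and compactness, it beats every other skeleton row along $p_j$ by at least some $2\theta>0$.

The intended motion is as follows. *Turn $n$* consists of the times $t=2^ns$, $1\le s\le2$; let $j\equiv n \pmod 3$. The *mover* has state $2^n\ell_j(s)$ and passes from rest action $j-1$ to rest action $j+1$. The *waiter* has state $2^np_j(s)$ and plays $j$. They then exchange roles. This is consistent because $p_j(2)=2\ell_{j+1}(1)$ and $\ell_j(2)=2p_{j+1}(1)$.

### 5.2. Probes

For $x\in\mathbb R^m$ and $k\le m$, define
$$\zeta_k(x):=\int_{-\infty}^\infty B_k(x,\tau,-\tau)\,d\tau .$$
This is the time spent on action $k$ while two further actions exchange the lead. By Lemma 3.1, $\zeta$ is locally Lipschitz, and for fixed $x$
$$\zeta(x+T\mathbf 1)=2T\,B(x)+O(1)\qquad(T\to\infty). \tag{5.3}$$

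Put $o:=a_1+a_2+a_3$. Let $\Pi_j^\perp\subset E^*$ be the space of functionals that vanish on $\Pi_j$. A *probe of type $j$* consists of $\lambda_1,\dots,\lambda_m\in\Pi_j^\perp$ and $g\in\mathbb R^m$ such that:

- the pairs $(0,0),(\lambda_1,g_1),\dots,(\lambda_m,g_m)$ can be listed with all successive differences in $\mathcal R\times(0,\infty)$;
- $\zeta$ is differentiable at $\lambda(o):=(\lambda_k(o))_k$.

Its *response* is the function $\varphi(\delta):=g\cdot\zeta(\lambda(\delta))$ on $E$. Its *jet* is $(\varphi(o),D\varphi(o))\in\mathbb R\times\Pi_j^\perp$.

The next lemma is the only place where the failure of gross substitutes is used.

**Lemma 5.1.** *There are finitely many probes of type $j$ whose jets generate $\mathbb R\times\Pi_j^\perp$ as a convex cone.*

**Proof.** It suffices to show that the set of all jets lies in no closed half-space through the origin. Suppose that $(s,\delta)\in\mathbb R\times E$ satisfies $s\varphi(o)+D\varphi(o)\delta\ge0$ for every probe. We show that $s=0$ and $\delta\in\Pi_j$.

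Define $f\in\mathcal R\cap\Pi_j^\perp$ by $f(b_l)=l-j$ and $f(a_l)=0$; thus $f(o)=0$. Let $x$ be a point of differentiability of $\zeta$, and take any $\psi_k\in\Pi_j^\perp$ with $\psi(o)=x$. Let $(0,\kappa)$ and $(0,g)$ be vectors with distinct entries, ordered in the same way. For all large $T$, the functionals $\lambda_k=\psi_k+T\kappa_kf$ and the vector $g$ form a probe. Therefore
$$s\,g\cdot\zeta(x)+g\cdot D\zeta(x)\bigl(\psi(\delta)+Tf(\delta)\kappa\bigr)\ge0 . \tag{5.4}$$

For $m=1$, (5.3) yields a point with $\zeta'(x)>0$. Letting $T\to\infty$ in (5.4) gives $f(\delta)\ge0$.

On the other hand, for some $m$ and $k\ne l$, the function $B_k$ is not non-increasing in $x_l$. By (5.3) the same is true of $\zeta_k$. Since $\zeta$ is locally Lipschitz, $\partial\zeta_k/\partial x_l>0$ at some point of differentiability. Put $k$ lowest and $l$ highest in the ordering. We may then take $\kappa$ close to the $l$th unit vector and $g$ close to minus the $k$th unit vector. This makes $g\cdot D\zeta(x)\kappa<0$, so $f(\delta)\le0$. Thus $f(\delta)=0$.

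Now use (5.4) with $m=1$ and $g=\kappa=\pm1$. For almost every $x$,
$$s\zeta(x)+\zeta'(x)\psi(\delta)=0\qquad\text{whenever }\psi\in\Pi_j^\perp,\ \psi(o)=x .$$
Taking $\zeta'(x)\ne0$ shows that $\delta\in ro+\Pi_j$ for some real $r$. Hence $s\zeta(x)+rx\zeta'(x)=0$ almost everywhere. We have $\zeta(0)>0$, because $B_1(0,0,0)=\frac13$, and $\zeta'$ is bounded near $0$. Letting $x\to0$ gives $s=0$. Since $\zeta$ is not constant, $r=0$ as well. □

### 5.3. The core game

Fix the probes of Lemma 5.1 for $j=1,2,3$. Fix also the linear maps $G_j:E\to E$ of Lemma B.1, which satisfy
$$G_jb_j=b_{j+1}-b_{j-1},\qquad G_ja_j=2a_{j+1}-\tfrac12a_{j-1}. \tag{5.5}$$
The parameters below are chosen in this order: $K$ large, $N$ large, $\varepsilon$ small, $\eta$ small.

*Step 1: Cones.* Choose a closed convex cone $\mathcal R_0\subset\mathcal R\cup\{0\}$ whose interior contains the compact set described after (5.1) and the successive row differences of all the chosen probes. Let
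$$\mathcal C:=\{\beta\in E:\lambda(\beta)>0\text{ for all }\lambda\in\mathcal R_0\setminus\{0\}\}.$$
This is an open convex cone containing $b_2-b_1$, $b_3-b_2$ and $w:=b_3-b_1$. Choose a basis of $E$ inside $\mathcal C$. A *device* $\pi$ of type $j$ is a pair consisting of a chosen probe of type $j$, with response $\varphi_\pi$, and a basis vector $w_\pi$.

*Step 2: Columns.* Give the arc $\alpha_j^\pm$ the column $\beta^\pm_j:=d_j\pm Kjw$. For $K$ large, the nine columns in the order (5.1) have successive differences in $\mathcal C$.

*Step 3: Actions.* For each $j$ and $r=0,\dots,N$, put $\sigma_r=\frac54+\frac r{2N}$. Create an action with
$$\alpha=\alpha_j^\pm(\sigma_r),\qquad\beta=\beta_j^\pm+\frac{\sigma_r}Nw+e_j,$$
where the sign is $(-1)^r$ and the vector $e_j$ is specified in Step 4.

Assign to each device $\pi$ of type $j$ its own index $r$, with $0<r<N$. Replace the action $(\alpha,\beta)$ at that index by two *frame actions* and a *cluster*:
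$$(\alpha-\eta\alpha',\ \beta-\eta^2w),\qquad(\alpha+\eta\alpha',\ \beta+\eta^2w),\qquad(\alpha+\varepsilon\lambda_k,\ \beta+\eta\mu_\pi g_kw_\pi)_{k\le m}. \tag{5.6}$$
Here $\alpha'$ is the derivative of the arc at $\sigma_r$, and the weights $\mu_\pi$ are specified in Step 5. These actions and the rest actions are the *core actions*.

*Step 4: Closing the cycle.* We have $\alpha'(\ell_j(s))=s-\sigma_r$ and $\lambda_k(\ell_j(s))=0$. For small $\eta$, the upper envelope of the rows along $\ell_j$ therefore passes through rest action $j-1$, the indices $r=0,\dots,N$, and rest action $j+1$. At a device it passes through both frame actions.

Exactly two actions tie at each breakpoint of the envelope, except at the breakpoint between two frame actions, where their cluster ties with them. Let $k(s)$ be the action on the envelope, and put
$$\tilde p_j(s):=p_j(1)+\int_1^s\beta_{k(x)}\,dx .$$

The signs alternate and the interior indices have equal durations, up to $O(\eta)$. So $\tilde p_j-p_j=O(1/N)$ when $e_j=0$ and $\eta\le N^{-2}$. The actions of type $j$ have total duration $\frac12$. We may thus choose $e_j=O(1/N)$ so that $\tilde p_j(2)=p_j(2)$. For $N$ large and $\varepsilon,\eta$ small, rest action $j$ beats all other core actions along $\tilde p_j$ by at least $\theta$.

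*Step 5: Weights.* Summing over the breakpoints $k\to k'$ of the envelope, define
$$L_j\delta:=\sum_{k\to k'}\frac{(\alpha_{k'}-\alpha_k)(\delta)}{(\alpha_{k'}-\alpha_k)(b_j)}\,(\beta_{k'}-\beta_k),\qquad \Phi_j(\delta):=L_j\delta+\sum_{\pi\text{ of type }j}\mu_\pi\varphi_\pi(\varepsilon\delta)\,w_\pi .$$
The map $L_j$ does not depend on the weights, and it stays bounded as $\eta\to0$.

Telescoping gives $L_jb_j=b_{j+1}-b_{j-1}$. At $\delta=a_j$, each fraction equals minus the location of its breakpoint. Summation by parts then gives
$$L_ja_j=p_j(2)-p_j(1)-2b_{j+1}+b_{j-1}=2a_{j+1}-\tfrac12a_{j-1}.$$
Thus $L_j=G_j$ on $\Pi_j$.

Put $\bar o:=o/\varepsilon$. Apply Lemma 5.1 to each coordinate in the chosen basis of $E$. It yields weights such that
$$\Phi_j(\bar o)=0,\qquad D\Phi_j(\bar o)=G_j . \tag{5.7}$$
By first subtracting the sum of all the jets from the target, we can take every $\mu_\pi\ge1$. The targets are bounded as $\eta\to0$, so the weights can be kept bounded too.

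**Lemma 5.2.** *The core game is strictly supermodular.*

**Proof.** Order the actions by (5.1), and by $r$ within an arc. Within a device use the order of its probe, with the two frame actions in the place of $(0,0)$.

Between different indices or arcs, successive row differences are small perturbations of interior points of $\mathcal R_0$. The corresponding column differences are small perturbations of points of $\mathcal C$.

Within a device, the frame actions are displaced by $O(\eta)$ in rows and $O(\eta^2)$ in columns. The cluster is spaced at order $\varepsilon$ in rows and $\eta$ in columns. The two frame actions differ by $(2\eta\alpha',2\eta^2w)$.

So for $\eta$ small, all successive row differences lie in $\mathcal R_0\setminus\{0\}$ and all successive column differences lie in $\mathcal C$. Their products are positive. □

### 5.4. One turn

Write the states at the start of turn $n$ as $2^n\ell_j(1)+\delta_n$ for the mover and $2^np_j(1)+\delta_{n-1}$ for the waiter. Let $c_n$ be the mover's level.

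**Lemma 5.3.** *There is $\varepsilon_0>0$ with the following property. If $|\delta_{n-1}|$, $|\delta_n|$ and both levels are at most $\varepsilon_02^n$, then the waiter plays $j$ throughout turn $n$, this action leads all her others by at least $\theta2^n/2$, and*
$$\delta_{n+1}=\delta_{n-1}+c_n\Phi_j(\delta_n/c_n). \tag{5.8}$$

**Proof.** Write $c=c_n$ and $\delta=\delta_n$. As long as the waiter plays $j$, the mover's state is $2^na_j+tb_j+\delta$. By Lemma 3.1 the mover plays $k(t/2^n)$, except within $O(\varepsilon_02^n)$ of the breakpoints. Near a breakpoint she uses only the actions that tie there. The waiter's state therefore stays within $O(\varepsilon_02^n)$ of $2^n\tilde p_j$. For small $\varepsilon_0$ this gives the stated lead, and so she does play $j$ throughout.

At a breakpoint $k\to k'$ located at $s_*$, the two cumulative payoffs cross at time
$$t_*=2^ns_*-\frac{(\alpha_{k'}-\alpha_k)(\delta)}{(\alpha_{k'}-\alpha_k)(b_j)} .$$
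Instantaneous switches at these times would move the waiter's state by $2^n(p_j(2)-p_j(1))+L_j\delta$. By the symmetry of $B$, mixing at a two-action breakpoint does not change the total time spent on either action.

At a device, measure cumulative payoffs from the average of the two frame actions. The frame actions then have $\pm\eta(t-t_*)$, and the cluster has $\varepsilon\lambda(\delta)$. So cluster action $k$ is played for total time $(c/\eta)\,\zeta_k(\varepsilon\lambda(\delta)/c)$. By symmetry this time is taken equally from the two frame actions. By (5.6), the net effect on the waiter's state is $c\mu_\pi\varphi_\pi(\varepsilon\delta/c)w_\pi$. Summing over the devices gives (5.8). □

Put $\xi_n:=\delta_n-c_n\bar o$. Since $c_{n+1}=c_{n-1}$, equation (5.8) reads
$$\xi_{n+1}=\xi_{n-1}+G_n\xi_n+r_n,\qquad r_n:=c_n\Phi_n(\bar o+\xi_n/c_n)-G_n\xi_n .$$
The map $\Phi_j-G_j$ is constant along $\Pi_j$. So (5.7) gives $r_n=o(\operatorname{dist}(\xi_n,\Pi_n))$ as $\operatorname{dist}(\xi_n,\Pi_n)/c_n\to0$.

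Let $X_n$ be the seminorm of $(\xi_{n-1},\xi_n)$ given by Lemma B.1. By (B.1), there are $\varepsilon_1>0$ and $\rho_1<1$ such that, under the hypotheses of Lemma 5.3,
$$X_n\le\varepsilon_1c_n\quad\Longrightarrow\quad X_{n+1}\le\rho_1X_n . \tag{5.9}$$

### 5.5. Entering the cycle

It remains to produce suitable states and levels from an actual distribution of play. We add a lowest action $\bot$ and a highest action $\top$, identified with the signs $-1$ and $+1$.

Let $n_0$ be large, $T=2^{n_0}$, and $c=4n_0H$, where the integer $H$ is fixed below. Let $Tp^i$ and $k^i$ be the intended state and rest action of player $i$ at the start of turn $n_0$. In the payoffs of her core actions, give the opponent's new actions the columns
$$p^i+c\bar o/T\pm K'w .$$
We may fix $K'$ so that, whenever $|c\bar o/T|\le1$, these lie above and below all core columns in the order defined by $\mathcal C$. Let $M_0$ bound the resulting payoffs of core actions in absolute value.

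Choose an increasing function $h$ on the core actions, with gaps larger than $4M_0$. Put $H_0=1+\max|h|$. Choose an integer $H>2H_0+4M_0$, and set $h(\pm1)=\pm H$ on the new actions. Define their payoffs by
$$u^i(\pm1,l):=u^i(k^i,l)\pm h(l)-H_0\mathbf 1_{\{l\text{ is a core action}\}} . \tag{5.10}$$
The gaps of $h$ make the enlarged game strictly supermodular. None of $K',M_0,H_0,H$ depends on $n_0$, so $|c\bar o/T|\le1$ does hold for large $n_0$. Against a core action, each new action earns at least $1$ less than $k^i$.

Consider the following *opening history*:

1. Play $(\top,\bot),(\bot,\top)$, repeated $2n_0$ times.
2. Repeat the block $(\top,\bot),(\bot,\top),(\top,\top),(\bot,\bot)$ until time $T$.
3. Play $(k^1,k^2)$ for $c+1$ periods, ending at time $T'$.

At time $T$ we have $y^i=Tp^i+c\bar o$. By (5.10), the cumulative regrets for $k^i$, $\top$ and $\bot$ all equal $c$. The other regrets are negative and of order $T$.

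At time $T'$, the only positive cumulative regret of player $i$ is the one for $k^i$, which still equals $c$. Both levels are $c$, the first breakpoint of turn $n_0$ has not been reached, and $\xi_{n_0-1}=\xi_{n_0}=0$.

**Proof of Theorem 3.2(ii).** Equation (2.1) is invariant under rescaling of time, so we may start at $T'$. Take any $z(T')$ sufficiently close to the empirical distribution of the opening history. Then the levels are close to $c$, and $\xi_{n_0-1},\xi_{n_0}$ are close to zero. (To define them, extend the states linearly back to time $T$.) The new actions trail $k^i$ by more than $c^i$ and keep falling behind, so they are never played.

By (5.9) and induction, $X_n$ decreases geometrically. By (B.2), $|\delta_n|\le\varepsilon_02^n$ continues to hold. Thus Lemma 5.3 applies in every turn.

Let $t$ lie in turn $n\ge n_0+3$. Against the opponent's marginal, the waiter's current action beats each of her other core actions by at least $\theta/4$, and it is a best reply. She played a different rest action throughout turn $n-2$, so that action has weight at least $\frac18$ in her own marginal. She can therefore gain at least $\theta/32$ by deviating. Any $\gamma<\theta/32$ will do. □

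## 6. Remarks

(a) Hart and Mas-Colell (2003) stress that the state of a regret-based dynamic is a joint distribution. For scale-free rules with two players, Lemma 3.1 shows that correlation affects play through just two constants, the regret levels. Given these, the dynamic is a smoothed fictitious play in which the smoothing has size $c^i/t$.

(b) Although this smoothing vanishes, its shape decides stability. Steps 2 and 3 of Proposition 4.2 use only parts (a) and (b) of Lemma 4.1. They therefore apply to any two strictly ordered $0$-paths, that is, to continuous-time fictitious play. So fictitious play cannot cycle from an open set of initial conditions in the game of Section 5. The approximation of Viossat and Zapechelnyuk (2013) restricts the possible limit sets of regret-based dynamics, but it does not determine which of them attract.

(c) The cycle is robust to initial conditions and to sampling. We do not claim that it is robust to perturbations of the payoffs: the devices rely on exact ties, and the game is large. Whether regret-matching converges in *almost every* supermodular game remains open. So does the smallest size of a counterexample, which must give some player at least five actions.

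## Appendix A. Discrete-time regret-matching

We prove Theorem 3.3, using the game of Section 5 with $\eta$ sufficiently small.

The mixed action is still $B(U^i/c^i)$, but the level $c^i(t)=\|[R^i(t)]_+\|_2$ is now random. We show that it grows roughly linearly in the number of turns, so that relative sampling errors vanish. A two-action switch is a version of the simple harmonic urn of Crane et al. (2011), whose transience reflects the same drift. We derive the estimates that we need directly.

Constants $C$ do not depend on $n$ or $n_0$. Constants $C_0$ do not depend on $\eta$ either.

**Step 1.** *The opening history has positive probability.*

Up to time $T$, the cumulative regret of player $i$ for the new action $e=\pm1$ is
$$H\Bigl(e\sum_\tau s^{-i}_\tau-\sum_\tau s^1_\tau s^2_\tau\Bigr).$$
After one period this is positive for the prescribed next action. From the second period on it is positive for both signs. During the last $c+1$ periods, the regret for $k^i$ equals $c>0$.

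We condition on this history from now on.

**Step 2.** *Concentration within a turn.*

Let $c_n$ be the mover's level at the start of turn $n$, and keep the definitions of $\xi_n$ and $X_n$. Suppose that at time $2^n$
$$\text{both levels lie in }[n^{0.9},n^{1.1}], \tag{A.1}$$
$$X_n\le\varepsilon_1c_n,\qquad|\delta_{n-1}|,|\delta_n|\le\varepsilon_02^n . \tag{A.2}$$
In Steps 2 and 3 write $c=c_n$. Decreasing $\varepsilon_1$ if necessary, we have $|\varepsilon\lambda(\delta_n)|\le C_0c$ for each probe of the turn.

Stop the turn if the mover's level moves more than $c^{0.6}$ away from $c$. Until then the waiter plays $j$, as in Lemma 5.3, and her level is unchanged. Hence the mover's cumulative payoffs are deterministic.

The new actions are not used. They trail $k^i$ by at least $t-T$. This exceeds the levels before the first switch of turn $n_0$, when the levels are still constant. It exceeds them afterwards by (A.1).

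Call a *window* an interval of periods in which at least two of the mover's actions are within $3c$ of the best. There is one window for each breakpoint. Outside the windows the mover's play is pure and her level is constant. The windows contain at most $Cc$ periods in all, and a device window contains at most $C_0c/\eta$.

Let $Y=\|[R]_+\|_2^2$ be the square of the mover's level. In one period,
$$\Delta Y=2[R]_+\cdot\Delta R+\varrho,\qquad0\le\varrho\le\sum_k(\Delta R_k)^2, \tag{A.3}$$
where the sum runs over the actions that tie at the breakpoint. The first term is $O(c)$ and has conditional mean zero. By the maximal form of Azuma's inequality, the turn is stopped with probability at most $C\exp(-c^{0.2}/C)$.

Before stopping, the probabilities of play within a window differ from $B(U/c)$ by $O(c^{-0.4})$. Replacing sums of $B(U/c)$ by integrals costs $O(1)$. Now apply Azuma's inequality to the action counts. With probability at least $1-C\exp(-c^{0.2}/C)$, the turn is not stopped and
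$$\delta_{n+1}=\delta_{n-1}+c\,\Phi_j(\delta_n/c)+O(c^{0.6}). \tag{A.4}$$
Call the turn *good* in this case.

**Step 3.** *If $c'$ is the mover's level at the end of the turn, or at the stopping time, then*
$$\mathrm E[c']\le c+C,\qquad \mathrm E[(c')^{-1/2}]\le c^{-1/2}-\tfrac1{20}c^{-3/2}. \tag{A.5}$$

By (A.3), $\mathrm E[(c')^2]\le c^2+Cc$, which gives the first inequality. For the second, Taylor's formula gives, in each period and conditionally on the past,
$$\mathrm E[\Delta(Y^{-1/4})]=-\tfrac14Y^{-5/4}\,\mathrm E[\Delta Y]+\tfrac5{32}Y^{-9/4}\,\mathrm E[(\Delta Y)^2]+O(c^{-7/2}). \tag{A.6}$$

Consider a two-action breakpoint $k\to k'$ with payoff gap $d=u(k',j)-u(k,j)$. The difference $x=U_{k'}-U_k$ increases by $d$ each period. When $|x|\le c-2c^{0.6}$, both regrets exceed $d$. Playing $k$ then adds $d$ to $R_{k'}$, and playing $k'$ subtracts $d$ from $R_k$. Hence
$$\mathrm E[\Delta Y]=d^2,\qquad \mathrm E[(\Delta Y)^2]=4d^2R_kR_{k'}+d^4=2d^2(Y-x^2)+d^4 .$$
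Thus (A.6) equals
$$d^2c^{-5/2}\Bigl(\frac1{16}-\frac5{16}\,\frac{x^2}{c^2}+o(1)\Bigr).$$
When $|x|\ge c+2c^{0.6}$, the level does not change. The remaining $O(c^{0.6})$ periods contribute $o(c^{-3/2})$. Summing over $x$, the breakpoint contributes $(-d/12+o(1))c^{-3/2}$.

In a device window, the relevant actions earn payoffs within $2\eta$ of one another. Since $\mathrm E[\Delta Y]\ge0$, each period contributes at most $C_0\eta^2c^{-5/2}+O(c^{-7/2})$. The whole window contributes at most $(C_0\eta+o(1))c^{-3/2}$.

The gaps at all breakpoints add up to $u(j+1,j)-u(j-1,j)=1$, and each device accounts for $2\eta$. The total is therefore at most
$$\bigl(-\tfrac1{12}+C_0\eta+o(1)\bigr)c^{-3/2}.$$
The bounds used for the individual periods are deterministic, and their absolute values sum to $O(c^{-3/2})$. Stopping has probability $o(1)$, so it changes the total by only $o(c^{-3/2})$. This proves (A.5) for small $\eta$ and large $n_0$.

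**Step 4.** *With positive probability all turns are good.*

Let $A_n$ be the event that turns $n_0,\dots,n-1$ all satisfied (A.1) and were good. We first check by induction that (A.2) holds on $A_n$. The error in (A.4) and the change $c_{n+1}-c_{n-1}$ are both $O(n^{0.66})$. So (5.9) becomes
$$X_{n+1}\le\rho_1X_n+Cn^{0.66}.$$
Since $X_{n_0}=0$, we get $X_n\le Cn^{0.66}$, while the levels on $A_n$ are at least $n^{0.9}/2$. By (B.2),
$$|\delta_n|\le Cn^{1.1}+C2^{n-n_0}n_0^{0.66}.$$
This gives (A.2) for large $n_0$.

Fix a player $i$, and put
$$V_n:=\mathbf 1_{A_n}c^i(2^n)^{-1/2},\qquad V_n':=\mathbf 1_{A_n}c^i(2^n).$$
By (A.5), $V_n$ is a supermartingale with values in $[0,1]$. In the turns in which $i$ moves, its conditional drift is at most $-V_n^3/20$. This remains true when (A.1) fails, since then $V_{n+1}=0$.

By Jensen's inequality, $(\mathrm EV_n)^{-2}$ increases by at least $\frac1{10}$ every two turns. It starts at $4Hn_0$, so $\mathrm EV_n\le Cn^{-1/2}$. Also, $V'_n$ starts at $4Hn_0$ and has conditional drift at most $C$. The maximal inequality for non-negative supermartingales gives, for $r\ge n_0$,
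$$\Pr\bigl[V_n>n^{-0.45}\text{ for some }n\in[r,2r]\bigr]\le Cr^{-0.05},$$
$$\Pr\bigl[V_n'>n^{1.1}\text{ for some }n\in[r,2r]\bigr]\le Cr^{-0.1}.$$
Sum over $r=n_0,2n_0,4n_0,\dots$, and add the probabilities of bad turns. The probability that some $A_n$ fails is at most
$$Cn_0^{-0.05}+C\sum_{n\ge n_0}\exp(-n^{0.18}/C).$$
This is less than one for large $n_0$.

On $\bigcap_nA_n$, the last paragraph of the proof of Theorem 3.2(ii) applies unchanged. Together with Step 1, this proves Theorem 3.3. □

## Appendix B. A linear recursion

**Lemma B.1.** *There are linear maps $G_j$ satisfying (5.5), seminorms $\|\cdot\|_j$ on $E\times E$ (with $j$ modulo 3), and constants $\rho<1$ and $C$ with the following property. If*
$$\xi_{n+1}=\xi_{n-1}+G_n\xi_n+r_n\qquad(n\ge n_0),$$
*then $X_n:=\|(\xi_{n-1},\xi_n)\|_n$ satisfies*
$$X_{n+1}\le\rho X_n+C|r_n|,\qquad\operatorname{dist}(\xi_n,\Pi_n)\le CX_n, \tag{B.1}$$
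$$|\xi_n|\le C\,2^{n-n_0}|\xi_{n_0}|+C\sum_{k=n_0+1}^n2^{n-k}X_k . \tag{B.2}$$

**Proof.** Let $J$ be the shift $a_l\mapsto a_{l+1}$, $b_l\mapsto b_{l+1}$, so that $J^3=I$. With $\nu=9/10$, define $M$ by
$$\begin{aligned}Ma_0&=2a_0,&Ma_1&=\nu a_1,&Ma_2&=\nu a_2+b_0,\\ Mb_0&=b_0,&Mb_1&=\nu b_1-3\nu a_0,&Mb_2&=\nu b_2 .\end{aligned}$$
Put
$$G_j:=J^j\,(JM-J^{-1}M^{-1})\,J^{-j}.$$
Then (5.5) holds. In the variables $\chi_n=J^{-n}\xi_n$ and $\omega_n=\chi_n-M\chi_{n-1}$, and with $A:=MJ^{-1}$, the recursion becomes
$$\omega_{n+1}=-A^{-1}\omega_n+J^{-n-1}r_n,\qquad\chi_{n+1}=M\chi_n+\omega_{n+1}. \tag{B.3}$$

Direct calculation gives
$$A^3a_0=\nu^2(-a_0+b_1),\qquad A^3b_1=\nu^2(-3a_0+b_1).$$
Hence $A^6=-2\nu^4I$ on $\operatorname{span}(a_0,b_1)$. This plane and its images under $A$ and $A^2$ span $E$, so the identity holds on all of $E$. Since $2\nu^4>1$, the spectral radius of $A^{-1}$ is less than one.

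The map $M$ preserves $\Pi_0$ and acts as multiplication by $\nu$ on $E/\Pi_0$. Thus (B.3) induces a triangular system on $(E/\Pi_0)\times E$ with spectral radius less than one. Choose a norm in which this system is a contraction, and let $X_n$ be the norm of $(\chi_n+\Pi_0,\omega_n)$. This gives (B.1).

Finally, $\|M^k\|\le C2^k$. Iterating the second equation of (B.3) gives (B.2). □
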